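# An elementary convergence proof for adaptive learning in two-player Stackelberg games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Poovendran, and Hespanha proposed an adaptive learning scheme for a Stackelberg leader who knows the follower's strategy up to a parameter. Their main theorem assumes that the leader's action set and the parameter set are compact and convex, that the leader's cost and the model of the follower are continuously differentiable, and that the model is affine in the parameter and exact at some parameter value. It states that adaptation stops in finite time with a small observation error, and that the projected gradient of the predicted cost tends to zero. We give a short, self-contained proof under the same hypotheses. Set-valued analysis and the invariance principle are replaced by one elementary estimate: a projected dynamical system on a closed convex subset of $\mathbb R^n$ that starts slowly remains slow while its input changes little, with a constant depending only on $n$. This estimate also supplies a limiting step that the original argument leaves unjustified.

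## I. Introduction

A leader in a Stackelberg game must anticipate how the follower will respond. When the response is not known in advance, the leader has to learn it while optimizing its own action. Yang, Poovendran, and Hespanha [1], extending their conference paper [2], coupled two algorithms for this purpose: a parameter estimator that is switched on and off with hysteresis, and projected gradient descent on the cost predicted by the current estimate. Their main result [1, Th. 1] says that the estimator eventually stays off and that the projected gradient tends to zero.

The proof in [1] obtains solutions from viability theory [3] and stops the estimator by a variant of the proof of Barbalat's lemma. It then embeds the descent in a differential inclusion, proves upper semicontinuity using three results from [3], and applies Ryan's invariance theorem [4]. This shows that the leader's action approaches the set of stationary points. Results of that type are also known for more general constraint sets [5], [6].

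The theorem, however, asserts that the projected gradient itself vanishes in the limit. The proof of [1, Prop. 1] infers this from continuity of the gradient, which is not sufficient. For the function $x\mapsto x$ on $[0,1]$, the projected negative gradient is zero at $0$ and has norm one at every other point. Closeness to the stationary set therefore does not make it small, and a further argument about the dynamics is needed.

For Lipschitz gradients, such an argument is available from Brézis's estimate of the speed in terms of the total variation of the input [7, Ch. III]. The gradient in [1] is merely continuous, so its variation along a trajectory need not be finite. For discrete-time methods, convergence of the projected gradient to zero was proved by Calamai and Moré [8]; see also [9]. Those proofs use the normal vector produced by each projection step.

In this paper, we prove the full statement of [1, Th. 1] from basic properties of Euclidean projection, the Arzelà–Ascoli theorem, and a comparison of volumes. The new ingredient is Lemma 2 in the Appendix, which we have not found in the literature. If the speed grows by a large factor while the input barely changes, we record the velocity at the last time the speed is at most each of a geometric sequence of levels. After rescaling, these velocities are well-separated points of the unit ball, so there cannot be many of them.

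The other ingredients are known, and we prove them where they are used. The Lyapunov inequality for the estimator is from [1], and the dwell-time argument is standard for hysteresis switching [10]. Existence for projected systems goes back to Henry [11], and we derive it with Moreau's catching-up scheme [12]. Our counting argument is similar in spirit to the use of compactness of the set of directions to bound the length of self-contracted curves [13], [14].

Sections II and III recall the problem and the algorithms. Section IV proves the main theorem. Section V derives the extensions in [1] to model mismatch and persistent excitation, and Section VI concludes.

*Notations:* We write $\mathbb R_+:=[0,\infty)$ and use $\|\cdot\|$ for the Euclidean norm. Gradients are row vectors, and $I$ is the identity matrix.

## II. Problem formulation

The leader chooses $r\in\mathcal R\subset\mathbb R^{n_r}$, the follower responds with $a=f(r)\in\mathbb R^{n_a}$, and the leader pays $J(r,a)$. The leader does not know $f$, but it knows a set $\Theta\subset\mathbb R^{n_\theta}$ and a model $\hat f:\Theta\times\mathcal R\to\mathbb R^{n_a}$. Except in Section V, there is an unknown $\theta\in\Theta$ such that

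$$
f(r)=\hat f(\theta,r)\qquad\forall r\in\mathcal R. \tag{1}
$$

For an estimate $\hat\theta\in\Theta$, the *predicted cost* is $\hat J(r,\hat\theta):=J(r,\hat f(\hat\theta,r))$.

**Assumption 1** (Regularity). The sets $\mathcal R$ and $\Theta$ are compact and convex, $J$ and $\hat f$ are continuously differentiable, and $\hat f$ is affine in its first argument.

As is implicit in [1], the domain of $J$ includes the predicted responses and the segments joining them to the actual responses. The Jacobian of $\hat f$ with respect to the parameter depends only on $r$ and is denoted by $\nabla_\theta\hat f(r)$. The further hypotheses in [1] on the follower's action set and cost will not be needed.

## III. Estimation and optimization

Let $[u]_{\mathcal C}$ denote the projection of $u$ onto a nonempty closed convex set $\mathcal C\subset\mathbb R^n$. It is nonexpansive in $u$, and it is the unique $v\in\mathcal C$ with $(u-v)^\top(w-v)\le0$ for all $w\in\mathcal C$. The tangent cone to a closed convex set $\mathcal S$ at $x\in\mathcal S$ is

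$$
T_{\mathcal S}(x):=\overline{\{h(z-x):z\in\mathcal S,\ h>0\}}.
$$

Let $v:=[u]_{T_{\mathcal S}(x)}$. Taking $w=0$ and $w=2v$ in the characterization of the projection, and then $w=z-x$, gives

$$
u^\top v=\|v\|^2, \tag{2}
$$

$$
u^\top(z-x)\le v^\top(z-x)\qquad\forall z\in\mathcal S. \tag{3}
$$

In particular, $\|v\|\le\|u\|$. Moreover, for each $c\ge0$,

$$
\|v\|\le c\iff u^\top(z-x)\le c\,\|z-x\|\quad\forall z\in\mathcal S. \tag{4}
$$

The forward implication follows from (3). Conversely, the right-hand side of (4) extends by scaling and closure to $u^\top w\le c\|w\|$ for all $w\in T_{\mathcal S}(x)$, and we take $w=v$ and use (2). Thus $\|v\|\le c$ is a closed condition on the pair $(u,x)$, a fact also noted in [8].

### A. Parameter estimation

With $a=f(r)$, define

$$
e_{\rm obs}:=\begin{bmatrix}\hat f(\hat\theta,r)-a\\ \hat J(r,\hat\theta)-J(r,a)\end{bmatrix},\qquad
B:=\begin{bmatrix}I\\ \int_0^1\nabla_aJ\big(r,\rho\hat f(\hat\theta,r)+(1-\rho)a\big)\,d\rho\end{bmatrix},
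$$

and $K:=B\,\nabla_\theta\hat f(r)$. All three are continuous functions of $(\hat\theta,r)$. The fundamental theorem of calculus, followed by (1) and the affine dependence on the parameter, gives

$$
e_{\rm obs}=B\big(\hat f(\hat\theta,r)-a\big)=K(\hat\theta-\theta). \tag{5}
$$

Fix $\lambda_\theta>0$ and thresholds $\varepsilon_{\rm obs}>\varepsilon'_{\rm obs}>0$. The estimator of [1] is

$$
\dot{\hat\theta}=\big[-\lambda_eK^\top e_{\rm obs}\big]_{T_\Theta(\hat\theta)}, \tag{6}
$$

where the right-continuous, piecewise constant signal $\lambda_e$ obeys

$$
\lambda_e(t)=\begin{cases}\lambda_\theta&\text{if }\|e_{\rm obs}(t)\|\ge\varepsilon_{\rm obs},\\ \lim_{s\nearrow t}\lambda_e(s)&\text{if }\varepsilon'_{\rm obs}<\|e_{\rm obs}(t)\|<\varepsilon_{\rm obs},\\ 0&\text{if }\|e_{\rm obs}(t)\|\le\varepsilon'_{\rm obs}.\end{cases} \tag{7}
$$

If the middle case occurs at $t=0$, then $\lambda_e(0):=\lambda_\theta$. We call the estimator *on* when $\lambda_e=\lambda_\theta$ and *off* otherwise.

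By (3) with $z=\theta$, and by (5), we have almost everywhere

$$
\frac{d}{dt}\|\hat\theta-\theta\|^2\le-2\lambda_e\,e_{\rm obs}^\top K(\hat\theta-\theta)=-2\lambda_e\|e_{\rm obs}\|^2\le-2\lambda_e(\varepsilon'_{\rm obs})^2. \tag{8}
$$

The last inequality holds because $\|e_{\rm obs}\|>\varepsilon'_{\rm obs}$ whenever the estimator is on.

### B. Cost minimization

For a fixed $\lambda_r>0$, the leader's action evolves by

$$
\dot r=\big[-\lambda_r\nabla_r\hat J(r,\hat\theta)^\top\big]_{T_{\mathcal R}(r)}. \tag{9}
$$

A *solution* is a locally absolutely continuous function $(\hat\theta,r):\mathbb R_+\to\Theta\times\mathcal R$ that satisfies (6) and (9) almost everywhere, with $\lambda_e$ given by (7). Solutions are not assumed to be unique.

## IV. Convergence analysis

The following is [1, Th. 1], together with the existence of solutions.

**Theorem 1.** *Let Assumption 1 and (1) hold, and let $\varepsilon_{\rm obs}>\varepsilon'_{\rm obs}>0$. From every initial point in $\Theta\times\mathcal R$ there is a solution of (6), (7), (9), and every solution has the following properties.*

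1) *There is a time $T\ge0$ such that*
$$
\|e_{\rm obs}(t)\|<\varepsilon_{\rm obs},\qquad\hat\theta(t)=\hat\theta(T)\qquad\forall t\ge T. \tag{10}
$$

2) *The projected gradient of the predicted cost tends to zero:*
$$
\lim_{t\to\infty}\big[-\nabla_r\hat J(r(t),\hat\theta(T))^\top\big]_{T_{\mathcal R}(r(t))}=0. \tag{11}
$$

*Proof.* We use Lemma 1 and Proposition 1, which are proved in the Appendix.

First, we obtain a dwell time and the existence of solutions. Projection onto the tangent cone of $\mathcal S:=\Theta\times\mathcal R$ acts separately on the two factors. For either value of $\lambda_e$, equations (6) and (9) therefore take the form $\dot x=[g(x)]_{T_{\mathcal S}(x)}$, with $x=(\hat\theta,r)$ and $g$ continuous. If $M$ bounds both of these fields in norm, then all trajectories are $M$-Lipschitz.

Since $e_{\rm obs}$ is uniformly continuous on $\mathcal S$, there is a $\delta>0$ such that, along any trajectory, $\|e_{\rm obs}\|$ needs time at least $\delta$ to change by $\varepsilon_{\rm obs}-\varepsilon'_{\rm obs}$. By (7), successive switches are at least $\delta$ apart. To construct a solution, follow the current mode using Lemma 1 until (7) calls for a switch, and restart in the other mode. The switching times cannot accumulate, so this defines a solution on $\mathbb R_+$.

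Second, consider any solution. Integrating (8) shows that the estimator is on for a total time of at most

$$
\frac{\|\hat\theta(0)-\theta\|^2}{2\lambda_\theta(\varepsilon'_{\rm obs})^2}.
$$

Each time it is switched on, it stays on for at least $\delta$. Hence it is off from some time $T$ onward, and (10) follows from (6) and (7).

Finally, for $t\ge T$ put

$$
u(t):=-\lambda_r\nabla_r\hat J(r(t),\hat\theta(T))^\top,\qquad v(t):=[u(t)]_{T_{\mathcal R}(r(t))}.
$$

The function $u$ is uniformly continuous, because $r$ is Lipschitz and the gradient is continuous on the compact set $\mathcal R$. By (9) and (2),

$$
\lambda_r\frac{d}{dt}\hat J(r(t),\hat\theta(T))=-u(t)^\top v(t)=-\|v(t)\|^2
$$

almost everywhere. As $\hat J$ is bounded, $\|v\|^2$ is integrable on $[T,\infty)$, and Proposition 1 gives $v(t)\to0$. Projection onto a cone is positively homogeneous, so this is (11). ∎

**Remark 1.** By (4) and (11), the projected gradient is zero at every limit point of $r(t)$. Since $\mathcal R$ is compact, $r(t)$ also approaches the set of stationary points of $\hat J(\cdot,\hat\theta(T))$ on $\mathcal R$.

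## V. Model mismatch and persistent excitation

We now replace (1) with the following condition. It is the one in [1, Remark 3] and is implied by [1, Assumption 3]. When (1) holds, it is satisfied with $\varepsilon_f=0$.

**Assumption 2** (Mismatch). The strategy $f$ is continuous, and there are $\theta\in\Theta$ and $\varepsilon_f\ge0$ such that $e_f:=B\big(\hat f(\theta,r)-f(r)\big)$ satisfies $\|e_f\|\le\varepsilon_f$ for all $(\hat\theta,r)\in\Theta\times\mathcal R$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\varepsilon_{\rm obs}>\varepsilon'_{\rm obs}>\varepsilon_f$. Then the conclusions of Theorem 1 hold. If, in addition, a solution satisfies $\int_T^{T+\tau_0}K^\top K\,dt\ge\alpha_0I$ for some $\tau_0,\alpha_0>0$, then*

$$
\|\hat\theta(T)-\theta\|<(\varepsilon_{\rm obs}+\varepsilon_f)\sqrt{\tau_0/\alpha_0}.
$$

*Proof.* Identity (5) becomes $K(\hat\theta-\theta)=e_{\rm obs}-e_f$, so (8) becomes

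$$
\frac{d}{dt}\|\hat\theta-\theta\|^2\le-2\lambda_e\,e_{\rm obs}^\top(e_{\rm obs}-e_f)\le-2\lambda_e\,\varepsilon'_{\rm obs}(\varepsilon'_{\rm obs}-\varepsilon_f).
$$

The total time for which the estimator is on is again finite. The rest of the proof of Theorem 1 uses only the continuity of $f$ and is unchanged. Under the additional hypothesis, (10) gives

$$
\alpha_0\|\hat\theta(T)-\theta\|^2\le\int_T^{T+\tau_0}\|e_{\rm obs}-e_f\|^2\,dt<\tau_0(\varepsilon_{\rm obs}+\varepsilon_f)^2.\qquad∎
$$

With the thresholds chosen as in [1], this contains Theorems 2–4 of that paper.

## VI. Conclusion

The convergence theorem of [1] follows from two dissipation inequalities, each combined with uniform continuity. The first limits the number of times the estimator can be switched on. The second makes the leader's speed square integrable, and Lemma 2 then forces it to zero. The constant in that lemma must grow with the dimension (Remark 2), and we have not determined its optimal growth.

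## Appendix: Projected dynamical systems

Let $\mathcal S\subset\mathbb R^n$ be nonempty, closed, and convex. We begin with the classical existence result.

**Lemma 1.** *If $\mathcal S$ is compact and $g:\mathcal S\to\mathbb R^n$ is continuous, then for each $x_0\in\mathcal S$ there is a Lipschitz function $x:\mathbb R_+\to\mathcal S$ with $x(0)=x_0$ and $\dot x=[g(x)]_{T_{\mathcal S}(x)}$ almost everywhere.*

*Proof.* Let $M:=\max_{\mathcal S}\|g\|$. For $h>0$, set $x_{k+1}:=[x_k+hg(x_k)]_{\mathcal S}$. Nonexpansiveness gives $\|x_{k+1}-x_k\|\le hM$ and, for all $z\in\mathcal S$,

$$
\|x_{k+1}-z\|^2-\|x_k-z\|^2\le2h\,g(x_k)^\top(x_k-z)+h^2M^2.
$$

Interpolate the points $x_k$ linearly at the times $kh$. By the Arzelà–Ascoli theorem, along some sequence $h\to0$ the interpolants converge locally uniformly to an $M$-Lipschitz curve $x$ in $\mathcal S$. Summing the inequality and passing to the limit yields

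$$
\|x(t)-z\|^2-\|x(s)-z\|^2\le2\int_s^tg(x)^\top(x-z)\,d\tau\qquad\forall\,0\le s<t,\ z\in\mathcal S.
$$

At each $t>0$ where $\dot x$ exists, it follows that $(g(x)-\dot x)^\top(z-x)\le0$ for all $z\in\mathcal S$. Taking $z=x(t\pm\sigma)$, dividing by $\sigma$, and letting $\sigma\searrow0$ gives $(g(x)-\dot x)^\top\dot x=0$. Thus $(g(x)-\dot x)^\top(w-\dot x)\le0$ for all $w\in T_{\mathcal S}(x)$. Since $\dot x\in T_{\mathcal S}(x)$, it is the required projection. ∎

For the remainder, let $L$ be an interval, $u:L\to\mathbb R^n$ a continuous input, and $x:L\to\mathcal S$ a locally absolutely continuous curve such that

$$
\dot x=v\ \text{ almost everywhere},\qquad\text{where }\ v(t):=[u(t)]_{T_{\mathcal S}(x(t))}\ \ \forall t\in L. \tag{12}
$$

Note that $v$ is defined at every time and may be discontinuous. The next result is an analogue of Barbalat's lemma in which uniform continuity is required of $u$ instead of $v$.

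**Proposition 1.** *Let (12) hold on $L=[T,\infty)$. If $u$ is uniformly continuous and $\|v\|^2$ is integrable, then $v(t)\to0$ as $t\to\infty$.*

It is a consequence of the following estimate.

**Lemma 2** (Speed bound). *Let (12) hold on $L=[t_0,t_1]$, and let $\eta>0$. If $\|v(t_0)\|\le\eta$ and $\|u(t)-u(s)\|\le\eta$ for all $s,t\in L$, then $\|v(t_1)\|\le C_n\eta$, where $C_n:=4^{6^n+1}$.*

*Proof.* Put $c_k:=4^k\eta$, and suppose that $\|v(t_1)\|>c_m$ for some integer $m\ge1$. We show that $m\le6^n$.

For $k=1,\dots,m$, the set $\{t\in L:\|v(t)\|\le c_k\}$ is closed by (4), and it contains $t_0$ but not $t_1$. Let $s_k$ be its largest element. Then $s_1\le\dots\le s_m<t_1$, and the points $p_k:=v(s_k)/c_k$ lie in the closed unit ball.

Fix $k$ and $t\in(s_k,t_1]$, and let $d:=x(t)-x(s_k)$. We use, in order, (3) at time $s_k$, then (2) with the bound on the change in $u$, and then $\|v\|>c_k$ on $(s_k,t]$:

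$$
v(s_k)^\top d\ \ge\ u(s_k)^\top d\ \ge\ \int_{s_k}^t\big(\|v\|^2-\eta\|v\|\big)\,d\tau\ \ge\ (c_k-\eta)\int_{s_k}^t\|v\|\,d\tau\ >\ 0.
$$

Hence $d\ne0$. Since $\|d\|\le\int_{s_k}^t\|v\|\,d\tau$, the unit vector $w:=d/\|d\|$ satisfies

$$
v(s_k)^\top w\ge c_k-\eta. \tag{13}
$$

On the other hand, (3) at time $t$ with $z=x(s_k)$, and (3) at time $s_k$ with $z=x(t)$, give

$$
v(t)^\top w\le u(t)^\top w\le u(s_k)^\top w+\eta\le v(s_k)^\top w+\eta\le c_k+\eta. \tag{14}
$$

By (13) with $t=t_1$, we have $\|v(s_k)\|\ge c_k-\eta>c_{k-1}$, so the times $s_k$ are distinct. For $k<l$ we may therefore take $t=s_l$ in (13) and (14), obtaining

$$
\|p_k-p_l\|\ge(p_k-p_l)^\top w\ge\frac{c_k-\eta}{c_k}-\frac{c_k+\eta}{c_l}\ge\frac34-\frac5{16}>\frac25.
$$

The $m$ balls of radius $1/5$ centered at the points $p_k$ are thus disjoint, and they lie in the ball of radius $6/5$ about the origin. Comparing volumes gives $m\le6^n$. ∎

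*Proof of Proposition 1.* Given $\eta>0$, choose $\sigma>0$ such that $u$ changes by at most $\eta$ on intervals of length $\sigma$. For all sufficiently large $t$ we have $\int_{t-\sigma}^t\|v\|^2\,d\tau<\eta^2\sigma$, so $\|v(t_0)\|\le\eta$ for some $t_0\in[t-\sigma,t)$. Lemma 2 on $[t_0,t]$ gives $\|v(t)\|\le C_n\eta$. Since $\eta$ is arbitrary, $v(t)\to0$. ∎

**Remark 2.** No constant independent of $n$ works in Lemma 2. Take $\mathcal S=[0,1]^n$ and $x(0)=0$. Let $u_i=q_i-1$, where $q_1,\dots,q_n$ are triangular pulses of height $4$ supported on consecutive intervals of lengths $4^{-1},\dots,4^{-n}$, starting at time $0$. Then $v(0)=0$, and $u$ changes by at most $4\sqrt2<6$. The coordinate $x_i$ never exceeds $1/2$, is at least $4^{-i}$ when its pulse ends, and then falls at unit speed for a time less than $4^{-i}/3$. When the last pulse ends, $x$ is an interior point and $v=(-1,\dots,-1)$. The constant must therefore be at least $\sqrt n/6$.
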